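# All-or-nothing identification from negative control pairs with multiple treatments and multiple outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under factor confounding, a treatment–outcome pair known to have no effect carries information about the bias of other pairs. One might therefore expect partial identification regions to tighten steadily as such negative controls accumulate. We show that, with many factors and randomly oriented loadings, they do not. Suppose the outcomes load on $m_1$ factors and the treatments on $m_2$, with $s$ factors in common, and put
$$N^*=m_1m_2-s(s+1)/4 .$$
With at most $(1-\varepsilon)N^*$ control pairs, the interval for every other effect keeps asymptotically its full width. The joint region for any bounded set of variables outside the control pairs is exactly unchanged. With at least $(1+\varepsilon)N^*$ pairs, all effects are point identified, although the analyst does not know $s$. These conclusions hold for every arrangement of pairs in which each variable is used $o(m_1+m_2)$ times, and this condition cannot be relaxed.

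## 1 Introduction

Observational studies of pollutant mixtures, drugs and gene expression often measure many treatments and many outcomes on the same units. Unmeasured confounding threatens all of the resulting estimates. Subject-matter knowledge usually supplies some combinations for which the true effect is zero, and any association seen there is bias (Lipsitch et al., 2010). Assembling a long list of such negative controls takes effort, and each entry is an assumption that could be wrong. It is therefore useful to know what a longer list buys.

Factor models give a setting in which this can be answered. For many treatments and one outcome, Zheng et al. (2022) derive the exact factor by which negative controls shorten a partial identification interval. The gain there is gradual. With randomly oriented loadings, controls that span a fraction $\phi$ of the factor space multiply the width by about $1-\phi$.

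Kang et al. (2023) study many treatments and many outcomes together. They express all biases through one unknown rotation, which leaves open how many factors the two sides share. They also allow negative control *pairs*, which need involve neither the treatment nor the outcome of interest. They give conservative bounds, three sufficient conditions for point identification, and an example in which one such pair is very informative. In a related model with $M$ shared factors, Wu and Franks (2025) identify all effects under a rank condition that uses at least $M^2$ null pairs. To our knowledge, it has not been asked how the regions behave between a few pairs and enough pairs to solve for every unknown.

In this paper, we answer that question for the regions of Kang et al. when the number of factors is large and the loadings point in random directions. The intervals keep their full width until the number of pairs reaches $N^*$, and then they collapse to points. The threshold does not depend on how the pairs are arranged, provided that no variable is used too often. Shared confounders lower it, by up to a quarter.

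The number $N^*$ is a statistical dimension in the sense of Amelunxen et al. (2014). When $m_1=m_2=s$, it is the count found by Chandrasekaran et al. (2012) for recovering an orthogonal matrix from measurements with independent Gaussian entries. Negative controls instead give rank-one measurements. The closest results for these are the recent solutions of the ellipsoid fitting conjecture (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026), which locate a feasibility threshold for independent constraints.

We go beyond that setting in two ways. First, our constraints are dependent: order $m^2$ of them may be built from barely more than order $m$ random vectors, where $m=m_1+m_2$. Second, we determine the widths of the identified intervals at every fixed fraction of the threshold. One step of our proof conditions on a low-rank part of a matrix and applies Gaussian comparison to the rest, as Misiakiewicz and Wen do.

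## 2 Notation and estimands

Let $T\in\mathbb R^k$ be the treatments, $Y\in\mathbb R^q$ the outcomes and $U\in\mathbb R^m$ the unmeasured variables. Covariates and intercepts are suppressed, and all statements concern population quantities. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The model is that of Kang et al.

**Assumption 1 (Factor confounding).** SUTVA holds, and ignorability and positivity hold given $U$. In addition:

1. $U\sim N(0,I_m)$ and $T=BU+\epsilon_T$, with independent noise $\epsilon_T\sim N(0,\Psi)$ and $\Psi$ diagonal and positive definite.
2. $\mathbb E[Y\mid T,U]=g(T)+\Gamma\Sigma_{u|t}^{-1/2}U$, where $\Sigma_{u|t}=\mathrm{Var}(U\mid T)$, and $\mathrm{Var}(Y\mid T,U)$ is a constant diagonal matrix.
3. $m=m_1+m_2$, $B=[\,0\;\;B_1]$ and $\Gamma=[\Gamma_1\;\;0\,]R$ with $R\in O(m)$. After deleting any row, each of $\Gamma_1\in\mathbb R^{q\times m_1}$ and $B_1\in\mathbb R^{k\times m_2}$ contains two disjoint submatrices of full column rank.

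The observed covariances determine $\Gamma_1$ and $B_1$ up to rotations, which can be absorbed into $R$. Our estimands are the $qk$ average effects of a unit shift in treatment $j$, from a fixed baseline, on outcome $i$. Each equals an observed contrast minus a bias. By Theorem 2 of Kang et al., the matrix of these biases is
$$[\Gamma_1\;\;0\,]\,R\,\Sigma_{u|t}^{-1/2}B^\top(BB^\top+\Psi)^{-1}.$$
Partial identification regions are obtained by letting $R$ vary over $O(m)$, subject to whatever else is assumed.

## 3 Partial identification regions with negative control pairs

Let $\Sigma_{22}$ be the lower right $m_2\times m_2$ block of $\Sigma_{u|t}$, and put
$$V=(BB^\top+\Psi)^{-1}B_1\Sigma_{22}^{-1/2}=\Psi^{-1}B_1\Sigma_{22}^{1/2}.$$
Write $\gamma_i$ and $v_j$ for the rows of $\Gamma_1$ and $V$, viewed as column vectors. The bias of effect $(i,j)$ is then $\gamma_i^\top\Theta v_j$, where $\Theta$ is the upper right $m_1\times m_2$ block of $R$. We denote the true block by $\Theta_0$.

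The singular values of $\Theta_0$ are the canonical correlations, given $T$, between the outcome factors and the treatment factors. The number of them equal to one is the number of *shared confounders*, which we denote by $s$. In the simulation of Kang et al., for example, $m_1=m_2=s=3$.

A *design* is a set $G$ of pairs $(i,j)$ whose effects are correctly assumed to be zero. Let $N=|G|$, and let $\Delta$ be the largest number of pairs containing any one outcome or treatment.

**Proposition 1.** *Under Assumption 1, the blocks $\Theta$ compatible with the design form the convex set*
$$\mathcal F(G)=\{\Theta:\ \|\Theta\|\le1,\ \ \gamma_i^\top(\Theta-\Theta_0)v_j=0\text{ for all }(i,j)\in G\}.$$
*For every $E\in\mathbb R^{m_1\times m_2}$,*
$$\max_{\Theta\in\mathcal F(G)}\langle E,\Theta\rangle=\inf_{Z}\big\{\|E-Z\|_*+\langle Z,\Theta_0\rangle\big\},\tag{1}$$
*where $Z$ ranges over the span of $\{\gamma_iv_j^\top:(i,j)\in G\}$.*

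All proofs are in Appendix A. The region for the bias of effect $(i,j)$ is thus the interval
$$\mathcal B_{ij}(G)=\{\gamma_i^\top\Theta v_j:\Theta\in\mathcal F(G)\},$$
whose endpoints solve semidefinite programs. Without negative controls it is $[-h_{ij},h_{ij}]$, where $h_{ij}=\|\gamma_i\|\|v_j\|$. If the outcome errors are Gaussian, every $\Theta\in\mathcal F(G)$ gives the same observed distribution once $g$ is adjusted by a linear term. The regions are therefore sharp in that case.

## 4 The effect of accumulating negative controls

### 4.1 A sharp threshold

We consider a sequence of problems with $m\to\infty$. The controls are chosen without reference to the loadings, which we model by giving the loadings random directions.

**Assumption 2.** For a fixed $\eta\in(0,1)$:

1. $\min(m_1,m_2)\ge\eta m$.
2. The design is nonrandom, and $\omega^2:=\Delta+\log(qk)=o(m)$.
3. The directions $\gamma_i/\|\gamma_i\|$ and $v_j/\|v_j\|$ are independent and uniform on their spheres. The lengths are arbitrary.
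4. $\Theta_0$ is nonrandom, with $s$ singular values equal to one and the rest at most $1-\eta$.

Any $s$ between $0$ and $\min(m_1,m_2)$ is allowed. The design need not be regular, connected or random-like.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1)$ and an integer $L$, and let $N^*=m_1m_2-s(s+1)/4$. The following hold with probability tending to one.*

*(a) If $N\le(1-\varepsilon)N^*$, then simultaneously for all $(i,j)\notin G$,*
$$\mathcal B_{ij}(G)\supseteq\Big(1-\frac{C\omega}{\sqrt m}\Big)\,[-h_{ij},h_{ij}],$$
*where $C$ depends only on $\eta$ and $\varepsilon$.*

*(b) If $N\le(1-\varepsilon)N^*$, then for all sets $I$ of at most $L$ outcomes and $J$ of at most $L$ treatments that occur in no control pair, the joint region for the effects in $I\times J$ equals the joint region without negative controls.*

*(c) If $N\ge(1+\varepsilon)N^*$, then $\mathcal F(G)=\{\Theta_0\}$, and every effect is point identified.*

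Part (b) is an exact equality of sets. With $s=0$, for instance, the controls may supply 99% of the $m_1m_2$ equations needed to solve for $\Theta_0$ and still move neither endpoint of the interval for a new pair. Because the joint region is unchanged, the same is true after any effect size constraints are imposed within $I\times J$.

The intuition is that an extreme bias requires only one unit singular value of $\Theta$, aligned with the target. Imposing it violates the control equations. Below the threshold, the violations can be cancelled by a correction that is spread over all singular directions and so has small operator norm. Koehler and Sohn (2026, Theorem 1.9) prove a correction result of this kind for independent symmetric constraints.

Part (c) shows that shared confounding helps. If all $d=m_1=m_2$ factors are shared, about $3d^2/4$ pairs identify everything. The control equations then leave about $d^2/4$ directions free, and the constraint $\|\Theta\|\le1$ removes all of them. The saving requires exact sharing, however. If every canonical correlation is $0.99$, then $s=0$ and the threshold returns to $d^2$.

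### 4.2 The condition on the design

The condition $\Delta=o(m)$ cannot be weakened to $\Delta\le\phi m$ for any fixed $\phi>0$. Suppose outcome $i$ is paired with $\phi m_2$ treatments, and let $Q$ project onto the orthogonal complement of their loadings. For any other $j$, the interval $\mathcal B_{ij}(G)$ has half-width at most
$$\|\gamma_i\|\|Qv_j\|=\big(\sqrt{1-\phi}+o_P(1)\big)h_{ij}.$$
Thus (a) fails with only $O(m)$ pairs. Order $m$ controls that share the target's outcome achieve more than order $m^2$ scattered controls below the threshold.

Part (c) also needs some restriction on the design. Take $m_1=m_2=s=d$, and pair each of $d-1$ outcomes with $d$ treatments, so that $N/N^*\to4/3$. If $x$ is a unit vector orthogonal to the loadings of these outcomes, then $(I-xx^\top)\Theta_0$ is a second element of $\mathcal F(G)$.

### 4.3 Random structural coefficients

Assumption 2 concerns the identified loadings. The threshold for point identification is the same if the structural coefficients are random instead.

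**Corollary 1.** *In Assumption 1, let $U_S,U_Y,U_T$ be disjoint blocks of $U$ of dimensions $s$, $m_1-s$ and $m_2-s$. Suppose that*
$$\mathbb E[Y\mid T,U]=g(T)+\Lambda_1\binom{U_S}{U_Y},\qquad T=B_1\binom{U_S}{U_T}+\epsilon_T,$$
*where $\Lambda_1$ and $B_1$ have independent standard normal entries and the noise variances are arbitrary. Assume parts 1 and 2 of Assumption 2. With probability tending to one, no effect outside $G$ is point identified if $N\le(1-\varepsilon)N^*$, and all effects are point identified if $N\ge(1+\varepsilon)N^*$.*

## 5 Discussion

Kang et al. recommend negative controls whose confounding mechanism resembles that of the target. Our results show that, with many factors, a large number of unrelated controls does not substitute for this resemblance until the number reaches $N^*$. An analyst who cannot reach that number should look for controls that share the target's treatment or outcome, or whose estimated loadings are close to the target's.

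The results are asymptotic and make no numerical claim about studies with three or four factors. They also concern worst-case regions, so a posterior distribution may contract while the region does not. We leave open the width of the transition window, the behavior of designs with $\Delta$ proportional to $m$, and the interval widths for strongly anisotropic loadings.

## References

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.

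Chandrasekaran, V., Recht, B., Parrilo, P. and Willsky, A. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12.

de la Cerda, S., Potechin, A., Tulsiani, M. and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Haagerup, U. and Thorbjørnsen, S. (1999). Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* 4.

Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D. and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252, revised version.

Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

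Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lipsitch, M., Tchetgen Tchetgen, E. and Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. *Epidemiology* 21.

Misiakiewicz, T. and Wen, G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, J. and Franks, A. (2025). A latent factor panel approach to spatiotemporal causal inference. arXiv:2509.10974.

Zheng, J., D'Amour, A. and Franks, A. (2022). Bayesian inference and partial identification in multi-treatment causal inference with unobserved confounding. arXiv:2111.07973.

## Appendix A Technical details

### A.1 Setup and the two main estimates

Theorem 1 depends only on the directions of the loadings. We may therefore take $\Gamma_1$ and $V$ to be independent standard Gaussian matrices, and we write $\Gamma$ for $\Gamma_1$. By rotation invariance we may also take $\Theta_0=\mathrm{diag}(I_s,\Theta')$ with $\|\Theta'\|\le1-\eta$.

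From here on, $A,B,X,Y$ denote matrices, and $g$ denotes a standard Gaussian vector or matrix. Positive constants $c,C$ depend only on $\eta$ and $\varepsilon$, and may change from line to line. "With high probability" means with probability tending to one.

Let $\mathbb R^G$ be the space of $q\times k$ matrices supported on $G$. Define
$$\mathcal A:\mathbb R^{m_1\times m_2}\to\mathbb R^G,\qquad(\mathcal AH)_{ij}=\gamma_i^\top Hv_j,\qquad\mathcal A^*W=\Gamma^\top WV.$$
Identify $\mathbb R^s$ with the first $s$ coordinates of both factor spaces, and put
$$\mathcal T=\{H:\ z^\top Hz\le0\text{ for all }z\in\mathbb R^s\}.$$
Every $\Theta$ with $\|\Theta\|\le1$ satisfies $\Theta-\Theta_0\in\mathcal T$. The metric projection $\Pi_{\mathcal T}$ subtracts the positive part of the symmetrized leading $s\times s$ block. By sign symmetry, this part carries half of the expected squared norm of the symmetrized block of $g$. Hence
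$$\mathbb E\|\Pi_{\mathcal T}g\|_F^2=N^*,\qquad\|\Pi_{\mathcal T}g\|\le2\|g\|.\tag{2}$$

For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, a real $t>0$ and an integer $r$, define
$$e_t(X)=\Big(\sum_{l\ge t}\sigma_l^2\Big)^{1/2},\qquad\Phi(X)=\max_{t=1,\dots,r}t^{1/4}e_t(X),\qquad\|X\|_4=\Big(\sum_l\sigma_l^4\Big)^{1/4}.$$
Thus $e_t$ is the Frobenius distance to the matrices of rank less than $t$, and $\Phi(X)\ge\|X\|_F$. Since $(n/2)\sigma_n^2\le e_{\lceil n/2\rceil}^2$, the conditions $\Phi(X)\le1$ and $n\le r$ imply
$$e_n(X)\le n^{-1/4},\qquad\sigma_n\le2n^{-3/4},\qquad\sum_{l\le n}\sigma_l\le8n^{1/4}.\tag{3}$$

Let $V_{[i]}$ consist of the rows of $V$ paired with outcome $i$, and $\Gamma_{[j]}$ of the rows of $\Gamma$ paired with treatment $j$.

**Lemma 1.** *If $N\le m^2$, then with high probability all the norms $\|V_{[i]}\|$ and $\|\Gamma_{[j]}\|$ are at most $C\sqrt m$, and $\|\mathcal AH\|_F\le Cm\|H\|_F$ for all $H$.*

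**Proposition 2.** *(I) If $N\ge(1+\varepsilon)N^*$, then $\ker\mathcal A\cap\mathcal T=\{0\}$ with high probability.*

*(II) If $N\le(1-\varepsilon)N^*$, there is a nonrandom $r\ge m$ such that the following holds with high probability. For every $W\in\mathbb R^G$, some $Y\in\mathcal T$ satisfies*
$$\|Y\|_4\le1,\qquad\langle Y,\mathcal A^*W\rangle\ge cm\,\Phi(W).$$

We deduce the main results first. The two estimates are proved in A.4 and A.5.

### A.2 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof of Proposition 1.** Every block of an orthogonal matrix has norm at most one. Conversely, any $\Theta$ with $\|\Theta\|\le1$ is the upper right block of the classical Halmos dilation
$$\begin{pmatrix}(I-\Theta\Theta^\top)^{1/2}&\Theta\\-\Theta^\top&(I-\Theta^\top\Theta)^{1/2}\end{pmatrix}\in O(m).$$
A control pair has effect zero exactly when its bias equals its observed contrast, which is $\gamma_i^\top\Theta_0v_j$. This gives $\mathcal F(G)$. Equation (1) is the minimax theorem applied to $\langle E,\Theta\rangle-\langle Z,\Theta-\Theta_0\rangle$ on the compact ball $\|\Theta\|\le1$. ∎

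**Proof of Theorem 1.** Part (c) follows from Proposition 2(I). For (a) and (b), work on the events of Lemma 1 and Proposition 2(II).

*Step 1: a lower bound on the dual cost.* We claim that for all $W\in\mathbb R^G$, the matrix $Z=\mathcal A^*W$ satisfies
$$\|Z\|_*-|\langle Z,\Theta_0\rangle|\ge cm\,\Phi(W).\tag{4}$$
Take a singular value decomposition $Z=\sum_l\sigma_lx_ly_l^\top$. Put $a_l=1-x_l^\top\Theta_0y_l$, so that $\sum_l\sigma_la_l=\|Z\|_*-\langle Z,\Theta_0\rangle$. Let $z_l$ be the projection of $y_l$ onto $\mathbb R^s$. The block form of $\Theta_0$ gives
$$a_l\ge\tfrac\eta2\big(\|x_l-z_l\|^2+\|y_l-z_l\|^2\big).$$
For $Y\in\mathcal T$ we have $z_l^\top Yz_l\le0$, and hence
$$x_l^\top Yy_l\le(x_l-z_l)^\top Yy_l+z_l^\top Y(y_l-z_l)\le\sqrt{2a_l/\eta}\,\big(\|Yy_l\|+\|Y^\top z_l\|\big).$$
The matrix $\sum_l\sigma_ly_ly_l^\top$ and its compression $\sum_l\sigma_lz_lz_l^\top$ have Frobenius norm at most $\|Z\|_F$. If $\|Y\|_4\le1$, both $\sum_l\sigma_l\|Yy_l\|^2$ and $\sum_l\sigma_l\|Y^\top z_l\|^2$ are therefore at most $\|Z\|_F$. By Cauchy–Schwarz,
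$$\langle Y,Z\rangle\le\Big[\tfrac8\eta\,\|Z\|_F\big(\|Z\|_*-\langle Z,\Theta_0\rangle\big)\Big]^{1/2}.$$
Choose $Y$ from Proposition 2(II), and use $\|Z\|_F\le Cm\Phi(W)$ from Lemma 1. Applying the result to both $W$ and $-W$ proves (4).

*Step 2: dual matrices are small in a new direction.* Let $G_0\subseteq G$, and let $y$ be a unit vector such that
$$\max_i\sum_{j:(i,j)\in G_0}(v_j^\top y)^2\le C\omega^2.\tag{5}$$
We claim that, uniformly over $W\in\mathbb R^{G_0}$,
$$\|(\mathcal A^*W)y\|\le C(\omega^2/m)^{1/4}\,m\,\Phi(W)=o(m)\,\Phi(W).\tag{6}$$
For a unit vector $x$, let $M$ be the restriction of $\mathcal A(xy^\top)$ to $G_0$. Then $x^\top(\mathcal A^*W)y=\langle W,M\rangle$ and $\|M\|_F\le Cm$. For unit vectors $a$ and $b$,
$$a^\top Mb\le\Big(\sum_{G_0}a_i^2(v_j^\top y)^2\Big)^{1/2}\Big(\sum_{G_0}b_j^2(\gamma_i^\top x)^2\Big)^{1/2}\le C\omega\sqrt m$$
by (5) and Lemma 1. Split $W$ at its $n$th singular value, with $n=\lceil m/\omega^2\rceil\le r$. By (3),
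$$\langle W,M\rangle\le C\big(n^{1/4}\omega\sqrt m+n^{-1/4}m\big)\Phi(W),$$
which is (6). The same statement holds with outcomes and treatments exchanged.

If $y$ is independent of the loadings used in $G_0$, each sum in (5) is chi-squared with at most $\Delta$ degrees of freedom. Hence (5) holds with high probability simultaneously for any $(qk)^{O(1)}$ such choices of $(G_0,y)$. Its constant depends on the exponent.

*Step 3: part (b).* Let $P_1$ and $P_2$ project onto the spans of $\{\gamma_i\}_{i\in I}$ and $\{v_j\}_{j\in J}$, and put $Q_l=I-P_l$. Apply Step 2 to the Gram–Schmidt bases of these spans, for all admissible $I$ and $J$. For $Z=\mathcal A^*W$ it gives $\|P_1Z\|_*+\|ZP_2\|_*\le o(m)\Phi(W)$.

Deleting off-diagonal blocks does not increase the nuclear norm. So, whenever $E=P_1EP_2$,
$$\|E-Z\|_*\ge\|E-P_1ZP_2\|_*+\|Q_1ZQ_2\|_*\ge\|E\|_*+\|Z\|_*-2\|P_1Z\|_*-\|ZP_2\|_*.\tag{7}$$
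By (4), the infimum in (1) equals $\|E\|_*$, which is its value without controls. The two joint regions are compact and convex and have the same support function. They are therefore equal.

*Step 4: part (a).* Fix $(i,j)\notin G$, and put $x=\gamma_i/\|\gamma_i\|$ and $y=\pm v_j/\|v_j\|$. By (1), it suffices to show for every $Z=\mathcal A^*W$ that
$$f:=\|xy^\top-Z\|_*+\langle Z,\Theta_0\rangle\ge1-C\omega/\sqrt m .$$
By (4), $f\ge cm\|W\|_F-1$, so we may assume $\|W\|_F\le C/m$.

Write $W=W_0+W_1$, where $W_1$ is the part in row $i$ and column $j$, and put $Z_l=\mathcal A^*W_l$. With $Q_1=I-xx^\top$ and $Q_2=I-yy^\top$ we have $Q_1Z_1Q_2=0$. The argument for (7) gives
$$f\ge1+\Big[\|Z_0\|_*+\langle Z_0,\Theta_0\rangle-2\|Z_0^\top x\|-\|Z_0y\|\Big]-\langle Z_1,xy^\top-\Theta_0\rangle .$$
The bracket is nonnegative by (4) and Step 2, where $G_0$ is $G$ without row $i$ and column $j$.

Condition on $\gamma_i$ and $v_j$. Since $(i,j)\notin G$, the entries of $\mathcal A(xy^\top-\Theta_0)$ in row $i$ and column $j$ are independent centered Gaussians. There are at most $2\Delta$ of them, with standard deviations at most $2\max(\|\gamma_i\|,\|v_j\|)$. With high probability their Euclidean norm is at most $C\omega\sqrt m$, simultaneously for all $(i,j)$ and both signs. The last term is then at most $C\omega\sqrt m\,\|W_1\|_F\le C\omega/\sqrt m$ in absolute value. ∎

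**Proof of Corollary 1.** Let $\Sigma_{11},\Sigma_{12},\Sigma_{22}$ be the covariance blocks of $(U_S,U_Y)$ and $(U_S,U_T)$ given $T$. We may take
$$\Gamma_1=\Lambda_1\Sigma_{11}^{1/2},\qquad V=\Psi^{-1}B_1\Sigma_{22}^{1/2},\qquad\Theta_0=\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}.$$
Put $H=\Sigma_{11}^{1/2}(\Theta-\Theta_0)\Sigma_{22}^{1/2}$. Passing from $\Theta_0$ to $\Theta$ changes the bias matrix by $\Lambda_1HB_1^\top\Psi^{-1}$. The control equations thus read $\mathcal AH=0$, with $\mathcal A$ built from the Gaussian matrices $\Lambda_1$ and $B_1$.

The condition $\|\Theta\|\le1$ says that the joint covariance matrix stays positive semidefinite when $H$ is added to $\Sigma_{12}$. At $H=0$ its kernel is $\{(z,-z):z\in\mathbb R^s\}$, on which the perturbation has quadratic form $-2z^\top Hz$. Hence the condition implies $H\in\mathcal T$. It also holds for small positive multiples of any interior point of $\mathcal T$.

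Above the threshold, Proposition 2(I) now gives identification. Below it, $\ker\mathcal A$ meets the interior of $\mathcal T$. Otherwise, separation would give a nonzero $\mathcal A^*W$ with $\langle Y,\mathcal A^*W\rangle\le0$ on $\mathcal T$, contrary to Proposition 2(II). Theorem 1(a), applied with loadings $\Lambda_1$ and $B_1$, shows that for $(i,j)\notin G$ the functional $(\Lambda_1HB_1^\top)_{ij}$ does not vanish identically on $\ker\mathcal A$. It is therefore nonzero at some $H\in\ker\mathcal A$ interior to $\mathcal T$. A small multiple of this $H$ changes effect $(i,j)$. ∎

### A.3 Standard inequalities

We use Gaussian concentration for Lipschitz functions and the following facts. For (T1)–(T3), see Vershynin (2018) and Ledoux and Talagrand (1991).

**(T1)** If $g$ has $n$ columns, then $\mathbb E\|Mg\|\le\|M\|_F+\sqrt n\|M\|$ and $\mathbb E\|Mg\|_F\ge\sqrt{2n/\pi}\,\|M\|_F$.

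**(T2)** (Hanson–Wright.) $\Pr(|g^\top Mg-\operatorname{tr}M|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\,x/\|M\|)\}$.

**(T3)** (Dual Sudakov.) In a space of matrices with standard Gaussian $g$, a Frobenius ball of radius $a$ is covered by $\exp\{C(a\,\mathbb E\|g\|/b)^2\}$ operator norm balls of radius $b$.

**(T4)** (Bandeira and van Handel, 2016.) A standard Gaussian $g$ in $\mathbb R^G$ satisfies $\mathbb E\|g\|\le C\omega$.

**(T5)** (Anderson, 1955.) Shifting a centered Gaussian vector does not increase its probability of lying in a symmetric convex set.

**(T6)** (Finner, 1992.) Let $f_i\ge0$ be functions of independent variables, each variable entering at most $\Delta$ of them. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^\Delta)^{1/\Delta}$.

**(T7)** (Gordon, 1985.) Let $F_{ab}$ and $F'_{ab}$ be finite centered Gaussian arrays with equal variances. Suppose that $\mathbb EF_{ab}F_{ab'}\le\mathbb EF'_{ab}F'_{ab'}$, and that $\mathbb EF_{ab}F_{a'b'}\ge\mathbb EF'_{ab}F'_{a'b'}$ for $a\ne a'$. Then, for any constants $\mu_{ab}$,
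$$\mathbb E\min_a\max_b(F_{ab}+\mu_{ab})\ge\mathbb E\min_a\max_b(F'_{ab}+\mu_{ab}).$$

### A.4 Preliminary estimates

**Proof of Lemma 1.** The bounds on $V_{[i]}$ and $\Gamma_{[j]}$ follow from (T1), concentration and $\log(qk)=o(m)$. Let $D$ be the diagonal matrix of treatment degrees. Then $\sum_iV_{[i]}^\top V_{[i]}=V^\top DV$, which has norm at most $Cm^2$ with high probability, for the same reasons. Condition on such a $V$, and put $M_i=V_{[i]}^\top V_{[i]}/(Cm)$. Then
$$0\preceq M_i\preceq I,\qquad\sum_iM_i\preceq mI,\qquad\mathcal A^*\mathcal A=Cm\sum_i\gamma_i\gamma_i^\top\otimes M_i .$$

We use a moment comparison in the style of Haagerup and Thorbjørnsen (1999) and Buchholz (2001). Wick's formula gives
$$\mathbb E\operatorname{tr}\Big(\sum_i\gamma_i\gamma_i^\top\otimes M_i\Big)^p=\sum_\pi w_\pi\operatorname{tr}\sum_{i\sim\pi}M_{i_1}\cdots M_{i_p}.$$
Here $\pi$ ranges over partitions of $\{1,\dots,p\}$, the weights $w_\pi\ge0$ depend only on $\pi$ and $m_1$, and $i\sim\pi$ means that $i$ is constant on each block.

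The inner sum has operator norm at most $m^{|\pi|}$. To see this, give each block of size at least two its own tensor factor $\mathbb R^{q+1}$, with matrix units $E_{ab}$ for $0\le a,b\le q$. At the first, intermediate and last positions of that block, place respectively
$$\sum_iM_i\otimes E_{0i},\qquad\sum_iM_i\otimes E_{ii},\qquad\sum_iM_i\otimes E_{i0}.$$
These have norms at most $\sqrt m$, $1$ and $\sqrt m$. At a singleton, place $\sum_iM_i$. The inner sum is a corner of the product of these $p$ operators, which proves the bound.

The moment is therefore at most $m_2\sum_\pi w_\pi m^{|\pi|}=m_2\,\mathbb E\operatorname{tr}(gg^\top)^p$, where $g$ is $m_1\times m$. For $p=m$ this is at most $m^2(Cm)^p$. Markov's inequality completes the proof. ∎

We treat the two parts of Proposition 2 together. In part (I), discard pairs until $N=\lceil(1+\varepsilon)N^*\rceil$, so that $N\le m^2$ in both parts. Each part concerns the form $\langle Y,AXB^\top\rangle$, with $X$ in a cone $\mathcal C_1\subseteq\mathcal L_1$ and $Y$ in a cone $\mathcal C_2\subseteq\mathcal L_2$:

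| Case | $(A,B)$ | $\mathcal C_1\subseteq\mathcal L_1$ | $\mathcal C_2\subseteq\mathcal L_2$ | $(\omega_1,\omega_2)$ | $(\delta_1,\delta_2)$ |
|---|---|---|---|---|---|
| I | $(\Gamma,V)$ | $\mathcal T\subseteq\mathbb R^{m_1\times m_2}$ | $\mathbb R^G=\mathbb R^G$ | $(\sqrt m,\omega)$ | $(N^*,N)$ |
| II | $(\Gamma^\top,V^\top)$ | $\mathbb R^G=\mathbb R^G$ | $\mathcal T\subseteq\mathbb R^{m_1\times m_2}$ | $(\omega,\sqrt m)$ | $(N,N^*)$ |

By (2), (T1) and (T4), a standard Gaussian $g$ in $\mathcal L_l$ satisfies $\mathbb E\|g\|\le C\omega_l$ and $\mathbb E\|\Pi_{\mathcal C_l}g\|_F^2=\delta_l$. In both cases
$$\omega_1\omega_2=o(m),\qquad\sqrt{\delta_2}-\sqrt{\delta_1}\ge4c_0m\tag{8}$$
for a constant $c_0=c_0(\eta,\varepsilon)>0$.

**Lemma 2.** *For each integer $n\le r$, the set $\{X\in\mathcal L_1:\Phi(X)\le1\}$ has a nonrandom partition into at most $\exp(Cn\omega_1^2)$ cells. Each cell has operator norm diameter at most $n^{-3/4}$ and Frobenius diameter at most $4n^{-1/4}$.*

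*Proof.* The first diameter bound implies the second. Indeed, by (3), a difference $X-X'$ lies within Frobenius distance $2n^{-1/4}$ of a matrix of rank at most $2n$. Projecting onto the column space of that matrix and onto its complement gives
$$\|X-X'\|_F\le\sqrt{2n}\,n^{-3/4}+2n^{-1/4}\le4n^{-1/4}.$$
Now use induction on $n$. Start from the cells for $\lfloor n/2\rfloor$, or from the whole set if $n=1$. These have Frobenius diameter at most $6n^{-1/4}$, so (T3) splits each into $\exp(Cn\omega_1^2)$ cells of the required size. The exponents sum geometrically. ∎

We will use the following elementary fact. If $0<e\le e_t(M)$, then
$$\sum_l\min(\sigma_l^2,e^2/t)\ge e^2.\tag{9}$$
This holds because either the first $\lceil t\rceil$ terms all equal $e^2/t$, or no term with $l\ge t$ is truncated. Let $\widetilde M$ be obtained from $M$ by truncating its singular values at $e_t(M)/\sqrt t$ and rescaling to unit Frobenius norm. By (9),
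$$\|\widetilde M\|\le t^{-1/2},\qquad\langle\widetilde M,M\rangle\ge e_t(M),\tag{10}$$
and $e_t(M)\widetilde M=DM$ for some $D$ with $\|D\|\le1$.

**Lemma 3.** *Let $M$ be fixed, let $g$ have $n$ columns, and put $t'=\min(t,n)/100$. Then $e_{t'}(Mg)\ge e_t(M)\sqrt n/4$ with probability at least $1-e^{-nt/32}$.*

*Proof.* We may assume $e_t(M)>0$. Then $e_{t'}(Mg)\ge e_t(M)\,e_{t'}(\widetilde Mg)$. The last factor is a $t^{-1/2}$-Lipschitz function of $g$, and it is at least $\|\widetilde Mg\|_F-\sqrt{t'}\,\|\widetilde Mg\|$. By (T1), its mean is at least
$$\sqrt{2n/\pi}-\sqrt{t'}\big(1+\sqrt{n/t}\big)\ge\sqrt n/2.$$
Gaussian concentration gives the claim. ∎

**Lemma 4.** *Fix $X\in\mathcal L_1$ and an integer $t\ge1$. Outside an exceptional event, some $Y\in\mathcal C_2$ satisfies $\|Y\|_F\le1$ and*
$$\langle Y,AXB^\top\rangle\ge cm\,e_t(X).$$
*In Case I the exceptional probability is at most $\exp\{-cm^2\min(1,t/\Delta)\}$. In Case II it is at most $2\exp\{-cm\min(t,m)\}$, and we may also require $\|Y\|\le C\min(t,m)^{-1/2}$.*

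*Proof.* We may scale so that $e_t(X)=1$.

*Case I.* Put $\lambda=\min(1,t/\Delta)$. For an outcome $i$ of degree $d_i\ge1$, let
$$f_i=\mathbb E\big[e^{-\lambda\|V_{[i]}X^\top\gamma_i\|^2}\mid V\big]=\prod_l\big(1+2\lambda\sigma_l^2(XV_{[i]}^\top)\big)^{-1/2}.$$
By Lemma 3, $e_{t_i}(XV_{[i]}^\top)\ge\sqrt{d_i}/4$ with probability at least $1-e^{-d_it/32}$, where $t_i=\min(t,d_i)/100$. On this event apply (9), whose truncation level is $d_i/(16t_i)\le6.25/\lambda$. Since $\frac12\log(1+2x)\ge x/5$ on $[0,6.25]$, we get $f_i\le e^{-\lambda d_i/80}$.

Put $x_i=\lambda\Delta d_i/80$, which lies between $1/80$ and $d_it/32$. Then
$$\mathbb Ef_i^\Delta\le1-(1-e^{-x_i})^2\le e^{-cx_i}.$$
By (T6), $\mathbb Ee^{-\lambda\|\mathcal AX\|_F^2}=\mathbb E\prod_if_i\le e^{-c\lambda N}$. Markov's inequality gives $\|\mathcal AX\|_F^2\ge cN/2$, except with probability $e^{-c\lambda N/2}$. Take $Y=\mathcal AX/\|\mathcal AX\|_F$.

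*Case II.* Let $p=\lfloor\min(m_1,m_2)/2\rfloor$ and $\tau=10^{-4}\min(t,p)$. Let $Z_{12}$ and $Z_{21}$ be the off-diagonal $p\times p$ blocks of the leading $2p\times2p$ submatrix of $\Gamma^\top XV$. Two applications of Lemma 3 give $e_\tau(Z_{12})\ge p/16$, with the stated exceptional probability. By (10), the norm
$$\|Z\|_{(\tau)}=\max\{\langle M,Z\rangle:\|M\|_F\le1,\ \|M\|\le\tau^{-1/2}\}$$
is then at least $p/16$ at $Z_{12}$.

Condition on $V$ and on the columns of $\Gamma$ that enter $Z_{21}$. The block $Z_{12}$ is still centered Gaussian. By (T5), the same probability bound therefore holds for the event $\|Z_{12}-Z_{21}^\top\|_{(\tau)}<p/16$. Take a maximizing $M$ for this difference, and let $Y$ be
$$\frac1{\sqrt2}\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},$$
padded with zeros. By skew-symmetry, $Y\in\mathcal T$. ∎

### A.5 Proof of Proposition 2

We will choose a small $\zeta>0$, a large integer $K$ and a large $K_0$, in that order, depending only on $\eta$ and $\varepsilon$. Until Step 6, the constants $c,C$ do not depend on them. Put
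$$n_0=\lceil K_0\omega_2^2\rceil,\qquad r=Kn_0,\qquad\nu_0=r^{-1/4}.$$
By homogeneity it suffices to consider $X\in\mathcal C_1$ with $\Phi(X)=1$. Let $t=t(X)$ attain the maximum in $\Phi$, so that $e_t(X)=t^{-1/4}$.

*Step 1: matrices with $t\le n_0$.* For each such $t$, take the partition of Lemma 2 with $n=Kt$. From each cell containing matrices with $t(X)=t$, fix one of them, $X_0$, and apply Lemma 4 to it.

In both cases, the exponent in Lemma 4 divided by $t\omega_1^2$ tends to infinity, uniformly in $t\le n_0$. A union bound over the cells and over $t$ therefore succeeds. By Lemma 1, replacing $X_0$ by another matrix in its cell changes the form by at most $Cm(Kt)^{-1/4}$. For large $K$, with high probability every $X$ with $t\le n_0$ thus has a $Y$ as in Lemma 4 with
$$\langle Y,AXB^\top\rangle\ge cm\,t^{-1/4}.\tag{11}$$

*Step 2: decomposition when $t>n_0$.* Use Lemma 2 with $n=r$. By (8), there are $e^{o(m^2)}$ cells. Fix a cell and a point $X_0$ in it. Let $P$ project onto the leading $n_0$ left singular vectors of $X_0$, and put $Q=I-P$. Set $\alpha=3K^{1/4}n_0^{-1/2}$ and $\beta=C_1\omega_2/m$, where $C_1=C_1(\eta,\varepsilon)$ is large. Define
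$$\mathcal D_1=\{X\in P\mathcal L_1+Q\mathcal L_1:\|X\|_F\le1,\ \|X\|\le\alpha\},$$
$$\mathcal D_2=\{Y\in\mathcal L_2:\|Y\|_F\le1,\ \|Y\|\le\beta\}.$$
These are the unit balls of norms on spaces of dimension at most $2m^2$. All nets below are taken in these norms.

Let $X$ lie in the cell and have $t(X)>n_0$. Then $\|QX\|_F\ge e_{n_0+1}(X)\ge\nu_0$. By (3) and Lemma 2, $\|QX\|\le3n_0^{-3/4}=\alpha\nu_0$. Also, $P(X-X_0)$ has rank at most $n_0$ and norm at most $r^{-3/4}$. Consequently
$$\nu_0\le\|QX\|_F\le1,\qquad\frac{QX}{\|QX\|_F}\in\mathcal D_1,\qquad P(X-X_0)\in K^{-1/2}\nu_0\mathcal D_1.\tag{12}$$

*Step 3: uniform covariance estimates.* Put $\rho=\alpha\beta m\le CK^{1/4}K_0^{-1/2}$, and take $K_0$ large enough that $\rho\le1$. Define
$$\mathcal E(X,X',Y,Y')=\langle YBX^\top,Y'BX'^\top\rangle-\langle X,X'\rangle\langle Y,Y'\rangle.$$
With probability at least $1-e^{-m^2}$, for all arguments in $\mathcal D_1$ and $\mathcal D_2$,
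$$|\langle Y,AXB^\top\rangle|\le Cm,\qquad|\mathcal E|\le u:=C\rho.\tag{13}$$

To prove this, first fix the arguments. The first expression is a bilinear form in $(A,B)$ whose matrix has Frobenius norm at most $1$ and operator norm at most $\rho/m$. The second is a centered quadratic form in $B$ with matrix $(Y^\top Y')\otimes(X^\top X')$. Its Frobenius norm is at most $\rho/m$ and its operator norm at most $(\rho/m)^2$. By (T2), each bound fails with probability at most $e^{-C'm^2}$, where $C'$ can be made arbitrarily large by increasing $C$.

Now take a union bound over $1/8$-nets, which have size $e^{O(m^2)}$. By multilinearity, each supremum is at most twice its maximum over the nets. This proves (13).

*Step 4: Gaussian comparison.* Let $\mathcal X$ be a $\zeta$-net of the matrices of unit Frobenius norm in $Q\mathcal C_1\cap\mathcal D_1$. Let $\mathcal Y$ be a $\zeta$-net of those in $\mathcal C_2\cap\mathcal D_2$. We use the same $\mathcal Y$ for every cell, and take it symmetric in Case I. We can arrange that $\log(|\mathcal X||\mathcal Y|)\le Cm^2\log(3/\zeta)$.

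Let $g_1$ and $g_2$ be independent standard Gaussians in the spans of $\mathcal D_1$ and $\mathcal D_2$. We claim that
$$\mathbb E\max_{\mathcal X}\langle g_1,X\rangle\le\sqrt{\delta_1}+o(m),\qquad\mathbb E\max_{\mathcal Y}\langle g_2,Y\rangle\ge\sqrt{\delta_2}-\zeta m-o(m).\tag{14}$$
In Case II, the first bound holds because $Q\mathcal C_1$ is a subspace of dimension at most $N$. In Case I, $Q\mathcal T$ lies in the cone defined like $\mathcal T$ with $\mathbb R^s\cap\ker P$ in place of $\mathbb R^s$. That subspace has dimension at least $s-n_0$, and $n_0=o(m)$, so (2) gives the bound.

For the second bound, concentration shows that $\|\Pi_{\mathcal C_2}g_2\|_F=\sqrt{\delta_2}+o(m)$ and $\|\Pi_{\mathcal C_2}g_2\|\le C\omega_2$ with high probability. For large $C_1$, the normalized projection then lies in $\mathcal D_2$. Rounding it to the net loses at most $\zeta\|g_2\|_F$. The exceptional event contributes $o(m)$ by Cauchy–Schwarz.

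Let $\widehat Y(g_2)$ be the maximizer over $\mathcal Y$ in (14), and put $\bar Y=\mathbb E\widehat Y\in\mathcal D_2$. In Case I, symmetry gives $\bar Y=0$. Write $S=APX_0B^\top$. For $\nu$ in the grid $\{(1+\zeta)^l\nu_0:l\ge0\}\cap(0,1]$, define
$$F_\nu=\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\big\{\langle Y,AXB^\top\rangle+\nu^{-1}\langle Y-\bar Y,S\rangle\big\}.$$

Condition on $AP$ and on a $B$ for which $|\mathcal E|\le u$. Then $S$ is fixed. On $\mathcal X\times\mathcal Y$, the first term depends on $A$ only through $AQ$. It is a centered Gaussian process with covariance $ab+\mathcal E$, where $a=\langle X,X'\rangle$ and $b=\langle Y,Y'\rangle$.

With independent standard normals $\xi,\xi_X,\xi_{XY}$, compare the arrays
$$\langle Y,AXB^\top\rangle+\sqrt{1+u}\,\xi+\sqrt{u-\mathcal E(X,X,Y,Y)}\,\xi_{XY}$$
and
$$\langle g_1,X\rangle+\langle g_2,Y\rangle+\sqrt{2u}\,\xi_X.$$
Both have variance $2+2u$. For $X=X'$ and $Y\ne Y'$, the first has covariance at most $b+1+2u$, which is the covariance of the second. For $X\ne X'$, the first has covariance at least $ab+1$, and the second has covariance $a+b\le ab+1$. So (T7) applies.

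In the second array, choose $Y=\widehat Y(g_2)$, for which the shift $\nu^{-1}\langle Y-\bar Y,S\rangle$ has mean zero. Bounding the added variables by their maxima and using (8) and (14), we obtain
$$\mathbb E[F_\nu\mid AP,B]\ge4c_0m-\zeta m-o(m)-Cm\sqrt{u\log(3/\zeta)}\ge3c_0m,$$
provided that $\zeta$ is small and $K_0$ is large.

As a function of $AQ$, the variable $F_\nu$ is $\sqrt{1+u}$-Lipschitz. Hence $F_\nu\ge2c_0m$ except with probability $e^{-cm^2}$. There are $e^{o(m^2)}$ cells and $O(\log m)$ grid points. With high probability, this bound and (13) therefore hold for all of them.

Given $X$ as in Step 2, choose a grid point with $\nu\le\|QX\|_F\le(1+\zeta)\nu$. By (12),
$$X\in PX_0+\nu\mathcal X+\nu(2\zeta+K^{-1/2})\mathcal D_1 .$$
For small $\zeta$ and large $K$, (13) bounds the contribution of the last term by $c_0m\nu$. Thus some $Y\in\mathcal Y$ satisfies
$$\langle Y,AXB^\top\rangle\ge c_0m\nu_0+\langle\bar Y,S\rangle.\tag{15}$$

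In Case I we have $\bar Y=0$. Equations (11) and (15) then show that $\mathcal AX\ne0$ for every nonzero $X\in\mathcal T$. This proves part (I).

*Step 5: the remaining term in Case II.* Here $n_0$ and $r$ have order $m$, so $m\nu_0$ has order $m^{3/4}$. We show that $\langle\bar Y,S\rangle=o_P(m^{3/4})$, uniformly over the cells. Put $\Xi=\mathcal A\bar Y$. Since $X_0\in\mathbb R^G$,
$$\langle\bar Y,S\rangle=\langle\Xi,PX_0\rangle+\langle\Xi,QX_0\rangle-\langle\bar Y,\Gamma^\top QX_0V\rangle.$$
Condition on a $V$ with $\max_i\|V_{[i]}\|\le C\sqrt m$. Because $\|\bar Y\|\le C/\sqrt m$, the matrix $\Xi$ is centered Gaussian in $\mathbb R^G$ with covariance at most $C$ times the identity. Jensen's inequality and (T4) give $\mathbb E[\|\Xi\|\mid V]\le C\omega$.

By (3), the first term is at most $8n_0^{1/4}\|\Xi\|=o_P(m^{3/4})$ in absolute value, for all cells at once. The second is conditionally Gaussian with variance at most $C\|QX_0\|_F^2\le Cm^{-1/2}$. The third is, unconditionally, a bilinear form in $(\Gamma,V)$. Its matrix has Frobenius norm at most $m^{-1/4}$ and operator norm at most $Cm^{-5/4}$.

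By the Gaussian tail bound and (T2), for each fixed $x>0$ the last two terms exceed $xm^{3/4}$ in absolute value with probability at most $e^{-c_xm^2}$. A union bound over the $e^{o(m^2)}$ cells proves the claim.

*Step 6: conclusion in Case II.* We now let constants depend on $K$ and $K_0$, and use $\|Y\|_4^2\le\|Y\|\|Y\|_F$. If $t\le n_0=O(m)$, the matrix $Y$ in (11) has $\|Y\|_4\le Ct^{-1/4}$. If $t>n_0$, the matrix $Y$ in (15) has $\|Y\|_4\le Cm^{-1/4}$, and by Step 5 the right side of (15) is at least $cm^{3/4}$. In either case $Y/\|Y\|_4$ lies in $\mathcal T$ and has inner product at least $cm$ with $\mathcal A^*X$. This proves part (II). ∎
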